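\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal{Z}}

\title{Minimax Regret at Every Sample Size\\ with $\wt O(H)$ Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much adaptivity is needed for statistically optimal learning in episodic MDPs with $S$ states, $A$ actions and horizon $H$. We give a polynomial-time algorithm whose regret is $\wt O(\sqrt{H^3SAK})$ for \emph{every} number of episodes $K$, and which receives new data only $O(H\log K\log\log K)$ times, on a schedule fixed in advance. Both bounds are optimal up to logarithmic factors. Earlier guarantees of this regret needed either order $HSA$ policy updates or more than $S^{26}$ episodes. The algorithm also lets $M$ concurrent agents find an $\eps$-optimal policy in $\wt O(H+H^3SA/(\eps^2M))$ rounds, for all $M$ and $\eps$, and both terms are necessary. It rehearses a sequential learner on stored transitions, and certifies its value estimates with a reusable holdout set at each state-action pair.
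\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent uses what it has seen to decide where to go next. Theory usually lets it make this decision after every episode. In a clinical study or a production system, each new policy must be reviewed and deployed, and feedback comes back in large batches. The number of deployments is then as scarce a resource as the number of samples.

Bai, Xie, Jiang and Wang~\cite{bai} began the theoretical study of this constraint. They showed that Q-learning keeps its $\sqrt K$ regret with $O(H^3SA\log K)$ local policy switches, and they derived a parallel algorithm from it. They asked for tighter regret, for less adaptivity, and for a link to off-policy RL. Behind these questions lies a basic one: does an agent that rarely adapts need more data than one that always does?

The two strongest known results leave this open. Zhang, Chen, Lee and Du~\cite{zcld} attain the minimax regret $\wt O(\sqrt{H^3SAK})$ for every $K$, with $\wt O(HSA)$ policy updates. Zhang, Jiang, Zhou and Ji~\cite{zjzj} use only $O(H+\log\log K)$ batches, but their bound reaches the minimax rate only after a \emph{burn-in} of about $\max\{S^{26}A^5H^5,\,S^{17}A^{11}H^{27}\}$ episodes. The gap has a structural cause. Existing batched algorithms design each batch from estimates of where every policy goes, and they obtain these by learning the transition kernel. The kernel has about $HS^2A$ parameters, whereas an optimal learner must succeed with a number of episodes linear in $S$.

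We show that the two kinds of optimality can be had together (Table~\ref{tab}). Our contributions are the following.
\begin{itemize}
\item We propose an algorithm, \emph{Rehearse-and-Deploy}, with regret $\wt O(\sqrt{H^3SAK})$ and no lower-order term. It uses $O(H\log K\log\log K)$ batches, whatever the values of $S$ and $A$ (Section~\ref{sec:alg}).
\item One phase of the algorithm collects $\wt O(H^3SA/\eps^2)$ episodes in $\wt O(H)$ batches without looking at rewards. An $\eps$-optimal policy is then computed off-policy, for any $\eps\in(0,H]$ (Section~\ref{sec:pac}).
\item With $M$ concurrent machines, we obtain regret $\wt O(\sqrt{H^3SAK}+H^2M)$ and round complexity $\wt O(H+H^3SA/(\eps^2M))$ (Section~\ref{sec:conc}).
\item These bounds match lower bounds from known constructions, up to logarithmic factors (Section~\ref{sec:lower}). Adaptivity therefore has a threshold at $\wt\Theta(H)$ batches. Below it the minimax regret is linear, and above it more batches gain only logarithmic factors.
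\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & Leading regret term & Minimax once $K$ exceeds & Batches\\
\midrule
Bai et al.~\cite{bai} & $\sqrt{H^4SAK}$ & -- & $H^3SA\log K$ $^\dagger$\\
Zhang, Zhou, Ji~\cite{zzj} & $\sqrt{H^3SAK}$ & $S^6A^4H^{27}$ & $H^2SA\log K$ $^\dagger$\\
Qiao et al.~\cite{qiao} & $\sqrt{H^5S^2AK}$ & -- & $H+\log\log K$\\
Zhang, Jiang, Zhou, Ji~\cite{zjzj} & $\sqrt{H^3SAK}$ & $S^{26}A^5H^5+S^{17}A^{11}H^{27}$ & $H+\log\log K$\\
Zhang, Chen, Lee, Du~\cite{zcld} & $\sqrt{H^3SAK}$ & no burn-in & $HSA\log K$ $^\dagger$\\
This paper & $\sqrt{H^3SAK}$ & no burn-in & $H\log K\log\log K$\\
\bottomrule
\end{tabular}
\caption{Regret and adaptivity. The two middle columns omit logarithmic factors. A dagger means that the data must be monitored after every episode to decide when the batch ends.}
\label{tab}
\end{table}

\subsection{Prior work}

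\paragraph{Minimax regret and burn-in}
The lower bound $\Omega(\sqrt{H^3SAK})$~\cite{jin,dom} was first matched, for large $K$, by UCBVI~\cite{azar}. The burn-in was removed in~\cite{zcld} through a union bound over ``profiles'' of doubling times. Lemma~\ref{lem:weights} adapts that argument. Our bonus of order $1/m$ for $m$ samples, with optimism holding only approximately, follows Lee and Oh~\cite{lee}.

\paragraph{Limited adaptivity}
Bandits need $\Theta(\log\log K)$ batches for minimax regret~\cite{cesa,gao}, and our phase lengths come from this literature. In MDPs, the optimal number of switches between deterministic policies for $\sqrt K$ regret is $\Theta(HSA\log\log K)$~\cite{qiao}. Lower bounds of $\wt\Omega(H)$ batches appear in~\cite{huang,zjzj}. The federated algorithms of~\cite{labbi,zzx} have bounds on communication rounds that grow linearly in $SA$.

\paragraph{Exploration for off-policy learning}
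Li, Yan, Chen and Fan~\cite{li} explore without rewards in $O(H)$ batches, using $\wt O(H^3SA/\eps^2+H^6S^4A^4/\eps)$ episodes. Ridel and Cohen~\cite{ridel} reduce the second term to $H^4S^2A/\eps$ with a fully adaptive method. Chen and Zhang~\cite{chen} learn policies for many reward functions without burn-in. What we add is that $\wt O(H)$ batches suffice at the optimal sample size.

\paragraph{Replay and holdout reuse}
Running an online learner on queues of logged transitions is due to Mandel et al.~\cite{mandel}, who used it for evaluation. Advancing a learner's counts before feedback arrives is the idea of GP-BUCB~\cite{des}. A holdout set remains valid under adaptive reuse if its answers rarely change~\cite{dwork,blum}, and we apply this principle separately at each state-action pair. Each of our phases ends with a form of pessimistic value iteration, as in offline RL~\cite{offline}.

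\section{Problem setup}

We consider an episodic MDP with $S$ states, $A$ actions and horizon $H$. A \emph{triple} $z=(h,x,a)$ consists of a step, a state and an action. The set of triples is $\cZ$, and $D=|\cZ|=HSA$. Playing $z$ reveals a deterministic reward $r(z)\in[0,1]$ and leads to a next state drawn from $P_z$. Neither $r$ nor $P$ is known in advance. Every episode starts at a fixed state $x_1$.\footnote{An i.i.d.\ initial state is covered by adding one step. Adversarial initial states, which~\cite{bai} allows, are incompatible with few batches. Given $S$ unrelated bandits, an adversary who shows a new one in each batch forces linear regret on any algorithm with at most $S$ batches.}

We write a trajectory as $(z_1,\dots,z_H)$ and append a dummy triple $z_{H+1}$, at which every function on $\cZ$ is set to zero. A policy may use the history of the current episode. Its expected total reward is $V^\pi$. For a Markov policy, $Q^\pi(z)$ is the expected reward from playing $z$ and then following $\pi$. We fix an optimal deterministic Markov policy $\pi_\star$, with values $V^\star$ and $Q^\star$.

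\paragraph{Regret}
If $\pi_k$ is played in episode $k$, then $\Reg(K)=\sum_{k=1}^K(V^\star-V^{\pi_k})$. A policy is $\eps$-optimal if $V^\star-V^\pi\le\eps$.

\paragraph{Notation}
For a function $f$ on states, $P_zf$ and $\Var_z f$ are its mean and variance under $P_z$. For a sequence $V=(V_h)$ and $z=(h,x,a)$, we write $P_zV$ for $P_zV_{h+1}$, and similarly for variances and empirical averages. Greedy policies break ties in a fixed order. The notation $\wt O$ hides polylogarithmic factors in the problem parameters.

\subsection{Measuring adaptivity through batches}

\begin{definition}
An algorithm uses $B$ batches if it splits the episodes in advance into at most $B$ consecutive blocks, and chooses the policies for all episodes of a block from the data of earlier blocks only.
\end{definition}

\noindent\textbf{Remark.} The episodes of a batch can be run in parallel. The \emph{global switching cost} of~\cite{bai} is the number of $k$ with $\pi_{k+1}\ne\pi_k$. It is less than $B$ if each batch plays a single randomized policy. We bound the switching cost for both randomized and deterministic policies.

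\section{Doubling schedules along one trajectory}

The usual way to limit switching is to replan only when some visit count has grown by a fixed factor, say two. There are about $D\log K$ such events, and the parallel algorithm of~\cite{bai} spends a round on each replanning. In a bandit this is wasteful, because one batch can double the counts of all arms. In an MDP the learner cannot simply choose which counts to double, because it does not know how to reach each triple.

Suppose that the learner does not wait for new data when a count doubles. Instead it \emph{freezes} that triple, gives it a cautious value until the batch ends, and carries on with the others. One batch may freeze much of the MDP. However, optimism concerns only the trajectories of $\pi_\star$, and a trajectory contains only $H$ triples.

\begin{lemma}[A trajectory is rarely obstructed]\label{lem:count}
Suppose each triple is frozen during at most $L$ out of $2HL$ batches. Then for every trajectory there are at least $HL$ batches during which none of its triples is frozen.
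\end{lemma}
\begin{proof}
Its $H$ triples rule out at most $HL$ batches.
\end{proof}

The good batches depend on the trajectory, so there may be no batch in which the learner is optimistic. We will only need a form of optimism on average over the batches.

\section{Rehearse-and-Deploy}\label{sec:alg}

\subsection{Algorithm description}

\paragraph{High-level idea}
Between two batches, the algorithm runs a sequential optimistic learner on stored transitions. We call these simulated episodes \emph{rehearsals}. A stored transition is replayed at most once, so a rehearsal is an exact sample of the beginning of a real episode. The next batch deploys every rehearsed policy a constant number of times. This supplies the data for the next set of rehearsals.

\paragraph{Phases}
The algorithm works in phases, each of which starts with no data. Given integers $4\le L\le\ell$, set
\[
m_0=4\ell,\qquad N_0=320^2DL\ell^2 .
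\]
We have not tried to optimize constants. A phase has three inputs. The first is the number of rehearsals $N$, a positive multiple of $N_0$ with $N<2^L$. It determines
\begin{equation}\label{eq:eta}
\eta=\tfrac14\sqrt{N_0/N}=80\sqrt{DL\ell^2/N}\le\tfrac14 .
\end{equation}
The second is a \emph{fallback} $F:\cZ\to[0,H]$, a pessimistic estimate of $Q^\star$ whose greedy policy we denote by $\pi_F$. The third is a number $\theta\in[0,\frac1{2H}]$, which scales rewards relative to exploration bonuses.

\paragraph{Counts and levels}
Each triple has a count $c(z)$ of its visits in rehearsals. Its \emph{level} $m(z)$ is the largest element of $\{0,m_0,2m_0,4m_0,\dots\}$ that is at most $c(z)$. When the level rises, the triple is \emph{frozen} for the rest of the batch. A triple that is not frozen is \emph{new} if $m(z)=0$ and \emph{active} otherwise.

\paragraph{Certified bonus}
Each triple has four lists of observed next states: the \emph{replay}, \emph{planning}, \emph{test} and \emph{final} lists. Let $z$ have level $m>0$, planning list $X_1,X_2,\dots$ and test list $Y_1,Y_2,\dots$. Define
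\[
\hat P_zf=\frac1m\sum_{j=1}^mf(X_j),\qquad
\check P_zf=\frac1m\sum_{j=1}^mf(Y_j),\qquad
\check v_zf=\frac1{2m}\sum_{j=1}^m\big(f(Y_j)-f(Y_{m+j})\big)^2 .
\]
The bonus at $z$ is proportional to a \emph{weight} $w(z)$. Before $\hat P_zf$ is used, the weight is doubled as many times as needed (possibly zero) to make
\begin{equation}\label{eq:test}
|\hat P_zf-\check P_zf|\le\sqrt{\frac{w(z)\,\check v_zf}{m}}+\frac{w(z)}m .
\end{equation}
The test list is used for nothing else. Planning is backward induction, with $V_{H+1}=0$, $V_h(x)=\max_aQ(h,x,a)$, and
\begin{equation}\label{eq:plan}
Q(z)=\begin{cases}
\theta F(z)&\text{if $z$ is frozen},\\
1&\text{if $z$ is new},\\
\min\Big\{1,\ \theta r(z)+\hat P_zV+\dfrac{6w(z)}{\eta\, m(z)}\Big\}&\text{if $z$ is active}.
\end{cases}
\end{equation}

\paragraph{The next fallback}
Let $\bar m(z)$ be the level at the end of the phase. Put $\gamma(z)=\ell/(\eta\bar m(z))$, which is $\infty$ if $\bar m(z)=0$. Let $\wt P_z$ average over the first $\bar m(z)$ entries of the final list. With $\wt V_{H+1}=0$ and $\wt V_h(x)=\max_a\wt Q(h,x,a)$, define
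\begin{equation}\label{eq:fallback}
\wt Q(z)=\max\big\{0,\ r(z)/H+\wt P_z\wt V-2\gamma(z)\big\},\qquad F'=\frac{H\wt Q}{1+2\eta},
\end{equation}
where $\wt Q(z)=0$ if $\bar m(z)=0$. Algorithm~\ref{alg} gives the whole phase.

\begin{algorithm}[t]
\caption{One phase of Rehearse-and-Deploy, with inputs $(N,F,\theta)$}\label{alg}
\begin{algorithmic}
\STATE For all $z$, set $c(z)\leftarrow0$, $m(z)\leftarrow0$, $w(z)\leftarrow2\ell^2$, and empty the four lists. Let $n=N/(2HL)$.
\FOR{batch $t=1,\dots,2HL$}
\STATE Unfreeze all triples.
\FOR{rehearsal $i=(t-1)n+1,\dots,tn$}
\STATE \textbf{Plan.} Compute $Q$ by~\eqref{eq:plan} for $h=H,\dots,1$. At each active $z=(h,x,a)$, first enforce~\eqref{eq:test} for $f=V_{h+1}$.
\STATE Let $\pi^i$ act greedily for $Q$ until it has played a frozen triple, and follow $\pi_F$ afterwards.
\STATE \textbf{Rehearse.} Simulate $\pi^i$ from $x_1$. At a frozen triple, stop. At a new triple $z$, increment $c(z)$ and stop. At an active triple $z$, increment $c(z)$ and move to entry $c(z)$ of its replay list.
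\STATE Update the levels, and freeze every triple whose level rose.
\ENDFOR
\STATE \textbf{Deploy.} Play each of these $n$ policies for 48 consecutive real episodes. Assign 12 of them to each type of list, and append their transitions to the lists of that type.
\ENDFOR
\STATE Return $F'$ from~\eqref{eq:fallback}.
\end{algorithmic}
\end{algorithm}

If a list entry is needed but missing, the algorithm \emph{aborts} and plays a fixed policy from then on. We show that this is unlikely.

\paragraph{Schedule}
Given $K$ and a failure probability $p\in(0,1)$, let
\[
L=\lceil\log_2K\rceil+4,\qquad \ell=L+\lceil\log(D/p)\rceil,\qquad J=\lceil\log_2L\rceil,\qquad \kappa=K/N_0 .
\]
If $\kappa\le1$, play any fixed deterministic policy. Otherwise start from $F_1\equiv0$ and $\Delta_1=H$. For $j=1,2,\dots$, run a phase with inputs $(N_j,F_j,\theta_j)$ and call its output $F_{j+1}$, where
\begin{equation}\label{eq:schedule}
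N_j=N_0\big\lceil\kappa^{1-2^{-j}}\big\rceil,\qquad \eta_j=\tfrac14\sqrt{N_0/N_j},\qquad \theta_j=\eta_j/\Delta_j,\qquad \Delta_{j+1}=204H\eta_j .
\end{equation}
Stop after $K$ real episodes.

\subsection{Regret and batch guarantee}

\begin{theorem}[Minimax regret with few batches and no burn-in]\label{thm:main}
For all $H,S,A,K\ge1$ and $p\in(0,1)$, Rehearse-and-Deploy runs in polynomial time and uses at most $2HLJ=O(H\log K\log\log K)$ batches. With probability at least $1-p$,
\[
\Reg(K)\le O\Big(J\sqrt{H^3SAK\cdot L\ell^2}\Big)=\wt O\big(\sqrt{H^3SAK}\big).
\]
Its policies are deterministic, and its global switching cost is at most $3HSALJ$. The same regret bound holds if every episode of a batch plays the uniform mixture of that batch's policies. The global switching cost is then at most $2HLJ$.
\end{theorem}

Section~\ref{sec:overview} outlines the proof, and Appendix~\ref{app:main} gives it in full. The deployed policies carry one bit of memory, which records whether a frozen triple has been played.

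When $K\ge(HSA)^{27}$, the bound of~\cite[Theorem 1]{zjzj}, stated for known rewards, is already $\wt O(\sqrt{H^3SAK})$. Using their algorithm above this threshold and ours below it gives this regret for all $K$ with $O(H\,\mathrm{polylog}(HSA)+\log\log K)$ batches.

\subsection{PAC guarantee}\label{sec:pac}

\begin{corollary}[Exploration without rewards]\label{cor:pac}
Let $\eps\in(0,H]$, $p\in(0,1)$ and $\iota=\log(2H^2SA/(\eps p))$. A single phase with $\theta=0$, using $O(H\iota)$ batches and $O(H^3SA\iota^3/\eps^2)$ episodes, returns an $\eps$-optimal policy with probability at least $1-p$. All policies can be taken deterministic and Markov, and rewards are used only after all data have been collected.
\end{corollary}

By a union bound, one data set serves polynomially many reward functions, provided they are chosen independently of it. The proof is in Appendix~\ref{app:pac}.

\section{Application: Concurrent RL}\label{sec:conc}

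\paragraph{Setting}
We use the episodic version~\cite{bai} of the model of Guo and Brunskill~\cite{guo}. There are $M$ machines with independent copies of the MDP. In a \emph{round}, each machine plays one episode. Information is shared only between rounds.

\begin{theorem}[Optimal parallel speedup]\label{thm:conc}
For every $M\ge1$, each of the following can be achieved with probability at least $1-p$.
\begin{enumerate}
\item[(a)] For any $\eps\in(0,H]$, an $\eps$-optimal policy is found in
$\displaystyle \wt O\Big(H+\frac{H^3SA}{\eps^2M}\Big)$ rounds.
\item[(b)] Over any given number of rounds, with $K$ episodes in total, the regret of all machines together is $\wt O(\sqrt{H^3SAK}+H^2M)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:conc}.

\paragraph{Comparison with earlier algorithms}
The bound of~\cite{bai} is $\wt O(H^3SA+H^4SA/(\eps^2M))$ rounds. It gives a linear speedup up to about $H/\eps^2$ machines, a number that does not grow with $S$ or $A$. Theorem~\ref{thm:conc} gives a linear speedup up to about $H^2SA/\eps^2$ machines, and no algorithm can sustain one much further.

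For an example, let $H$, $A$ and $1/\eps$ be polylogarithmic in $S$, and take $M=S$. The guarantees of~\cite{bai,zcld} then give $\wt O(S)$ rounds because of their policy updates. Those of~\cite{zjzj,qiao,li} give $S$ rounds or more because of their sample sizes. Theorem~\ref{thm:conc} gives $\mathrm{polylog}(S)$ rounds.

\section{Proof overview of Theorem~\ref{thm:main}}\label{sec:overview}

The proof tracks the quality of the fallback from phase to phase.

\begin{definition}\label{def:acc}
A fallback $F$ is \emph{$\Delta$-accurate} if $F\le Q^{\pi_F}$ on $\cZ$, and $\E^{\pi_\star}[(Q^\star-F)(z_\tau)]\le\Delta$ for every stopping time $\tau\in\{1,\dots,H+1\}$ of the sequence $z_1,z_2,\dots$.
\end{definition}

The zero function is $H$-accurate. If $F$ is $\Delta$-accurate, then $\pi_F$ is $\Delta$-optimal, because $\tau=1$ gives $V^{\pi_F}\ge\max_aF(1,x_1,a)\ge V^\star-\Delta$.

\begin{proposition}[One phase]\label{prop:phase}
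Let $F$ be $\Delta$-accurate. With probability at least $1-10De^{-\ell}$, Algorithm~\ref{alg} does not abort, its policies satisfy
\[
\frac\theta N\sum_{i=1}^N\big(V^\star-V^{\pi^i}\big)\le\theta\Delta+4\eta ,
\]
and its output $F'$ is $H(164\eta+40\theta\Delta)$-accurate.
\end{proposition}

With $\theta=\eta/\Delta$, a phase loses $O(\Delta)$ per episode and improves the accuracy to $O(H\eta)=\wt O(\sqrt{H^3SA/N})$. This is the recursion of arm elimination in bandits, and it yields the theorem. The proposition is proved in three steps.

\begin{enumerate}
\item[(i)] \emph{Rehearsals predict deployments.} Rehearsed visits are exact samples. Deploying the same policies therefore collects at least as much data as the counts promise (Lemma~\ref{lem:supply}). No occupancy measure has to be computed.

\item[(ii)] \emph{The weights locate the overfitting.} Standard optimism needs concentration only for the fixed optimal value function. We need it for the planner's own value functions, which depend on the data through the levels and the frozen set. A bound uniform over all functions would cost a factor of $S$. A profile argument shows that the total overfitting over all triples is $\wt O(D)$. This is not enough, because it could all lie on the trajectories of $\pi_\star$. The test lists find it. Each one affects the run through at most $L$ doublings and so remains valid (Lemma~\ref{lem:cert}), while the weights sum to $\wt O(D)$ (Lemma~\ref{lem:weights}).

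\item[(iii)] \emph{Optimism holds on average.} Define the uncertainty of a trajectory at the end of the phase by
\begin{equation}\label{eq:U}
U=\min\Big\{1,\sum_{h=1}^H\gamma(z_h)\Big\}.
\end{equation}
On a trajectory of $\pi_\star$ that avoids frozen triples, the planner gains at least $U/2$ in bonuses. Frozen triples cost it at most $\theta\Delta$ in expectation. By Lemma~\ref{lem:count}, each trajectory earns its gain at least half of the time. Comparing with the bonuses that the rehearsals collect bounds both the regret and $\E^{\pi_\star}U$ (Lemmas~\ref{lem:upper} and~\ref{lem:lower}). The latter controls the accuracy of $F'$ (Lemma~\ref{lem:final}).
\end{enumerate}

\section{Lower bound on the number of batches}\label{sec:lower}

The next theorem is the combination-lock argument used in~\cite{huang,zjzj}. We state it in the form we need and prove it in Appendix~\ref{app:lower}. It allows randomized, history-dependent policies.

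\begin{theorem}\label{thm:lower}
Let $S,A,H\ge2$, $M\ge1$ and $t_0=H/(12(\log_AM+3))$. There is a distribution over MDPs such that every policy $\hat\pi$ computed from at most $t_0$ batches, each of at most $M$ episodes, has $\E[V^\star-V^{\hat\pi}]\ge3H/16$.
\end{theorem}

Taking $M=K$ shows that with at most $H/(12(\log_AK+3))$ batches the expected regret is $\Omega(HK)$. With $M$ machines, the first $\lfloor t_0\rfloor+1$ rounds force regret $\wt\Omega(\min\{HK,H^2M\})$. Returning an $\eps$-optimal policy with $\eps\le H/24$ and $p\le1/16$ takes more than $t_0$ rounds.

The other terms are necessary even with full adaptivity. Suppose $A\ge2$, $S=3+(A^d-1)/(A-1)\ge6$ for an integer $d$, and $H\ge3d$. Domingues et al.~\cite{dom} show that the worst-case expected regret is $\Omega(\sqrt{H^3SAK})$ for $K\ge HSA$. They also show that $\Omega(H^3SA/\eps^2)$ episodes are needed in expectation when $\eps\le H/24$ and $p\le1/16$. Under these conditions, the minimax regret and round complexity with $M$ machines are therefore
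\[
\wt\Theta\Big(\min\big\{HK,\ \sqrt{H^3SAK}+H^2M\big\}\Big)
\qquad\text{and}\qquad
\wt\Theta\Big(H+\frac{H^3SA}{\eps^2M}\Big).
\]

\section{Conclusion}

In tabular episodic MDPs, $\wt\Theta(H)$ batches are necessary for nontrivial regret and sufficient for minimax regret at every sample size. The numbers of states and actions determine how much data is needed. Up to logarithmic factors, the horizon alone determines how much of it must be collected sequentially.

Three questions remain open. We do not know whether $O(H+\log\log K)$ batches are possible without burn-in. Our algorithm stores transitions, and we do not know whether the memory of Q-learning would suffice. Finally, Lemma~\ref{lem:weights} uses separate data for different steps, so a new argument is needed to reach the smaller minimax regret of time-homogeneous MDPs.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

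Sections~\ref{app:not} to~\ref{app:opt} analyze one phase with fixed inputs $(N,F,\theta)$, where $F$ is $\Delta$-accurate. Section~\ref{app:end} combines the phases.

\subsection{Notation}\label{app:not}

For each triple $z$ and each of the four types, draw an infinite i.i.d.\ sequence from $P_z$, called a \emph{tape}. All tapes are independent. At the $j$-th visit to $z$ by real episodes of a given type, let the next state be entry $j$ of the corresponding tape. The learner sees only entries that have been consumed, so this generates the MDP correctly. Each list is a prefix of its tape.

The \emph{ideal run} performs the planning, the rehearsals and the computation of $F'$ with direct access to $r$ and to the tapes. It never aborts, and the real run agrees with it until the real run aborts. Unless stated otherwise, all quantities refer to the ideal run.

Let $Q^i$ and $V^i$ be the values computed in rehearsal $i$. They lie in $[0,1]$. Let $m_i(z)$ and $w_i(z)$ be the level and weight used in~\eqref{eq:plan} in that rehearsal. Both are nondecreasing in $i$. Put
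\[
\beta_i(z)=\frac{w_i(z)}{\eta\,\max\{m_i(z),m_0\}} .
\]

Since $m_0\ge16$ and $c(z)\le N<2^L$, a level rises at most $L-4$ times. The test~\eqref{eq:test} always passes when $w(z)\ge m(z)$, so a weight doubles at most $L$ times. For one triple, the times of the level rises, or of the doublings, can thus be recorded as $L$ elements of $\{1,\dots,N,\infty\}$. The number of possible records is at most
\begin{equation}\label{eq:records}
(N+1)^L\le2^{\ell^2}.
\end{equation}

Let $\mathcal G_i$ be the $\sigma$-field generated by the planning tapes, the test tapes and the rehearsals before $i$. It determines $\pi^i$. No replay entry is read twice. Hence, given $\mathcal G_i$, rehearsal $i$ is distributed as a true trajectory of $\pi^i$ stopped at its first triple that is not active. Let $q_i(z)$ be the conditional probability that it increments $c(z)$.

\subsection{Basics}

We use two standard inequalities. Let $\bar\xi$ be the average of $m$ i.i.d.\ variables in $[0,1]$ with mean $\mu$ and variance $\sigma^2$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,
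\begin{equation}\label{eq:bern}
|\bar\xi-\mu|\le\sqrt{2u\sigma^2/m}+u/m .
\end{equation}
Next, let $\xi_j\in[0,1]$ be adapted, with conditional means $\mu_j$. Each of the following holds for all $t$ simultaneously, with probability at least $1-e^{-u}$:
\begin{equation}\label{eq:mult}
\sum_{j\le t}\xi_j\le2\sum_{j\le t}\mu_j+u,\qquad\qquad \sum_{j\le t}\mu_j\le2\sum_{j\le t}\xi_j+2u .
\end{equation}
These are Ville's inequality for the supermartingales $\exp\sum(\xi_j-2\mu_j)$ and $\exp\sum(\mu_j/2-\xi_j)$.

The next lemma shows that one-step errors proportional to the variance do not accumulate over the horizon.

\begin{lemma}[Propagation of error]\label{lem:tele}
Let $Q:\cZ\to[0,1]$, $V_h(x)=\max_aQ(h,x,a)$ and $V_{H+1}=0$. Let $g,b\ge0$ be functions on $\cZ$. Consider a trajectory started from a given triple $z_s$, and a stopping time $\tau\in\{s,\dots,H+1\}$.
\begin{enumerate}
\item[(a)] Suppose the actions after step $s$, up to and including step $\tau$, are greedy for $Q$. If $Q(z)\le g(z)+P_zV+\frac\eta2\Var_zV$ at $z=z_h$ whenever $s\le h<\tau$, then
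\[
Q(z_s)\le(1+2\eta)\,\E\Big[\sum_{h=s}^{\tau-1}g(z_h)+Q(z_\tau)\Big].
\]
\item[(b)] Let the policy be arbitrary. If $Q(z)\ge g(z)-b(z)+P_zV-\frac\eta2\Var_zV$ at $z=z_h$ whenever $s\le h<\tau$, then
\[
Q(z_s)\ge(1-2\eta)\,\E\Big[\sum_{h=s}^{\tau-1}g(z_h)+Q(z_\tau)\Big]-\E\sum_{h=s}^{\tau-1}b(z_h).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\phi(v)=v+\eta v^2$. Its slopes on $[0,1]$ lie in $[1,1+2\eta]$, and $P_z\phi(V)=\phi(P_zV)+\eta\Var_zV$. For $z=z_h$ with $h<\tau$, the hypothesis gives
\[
\phi(Q(z))\le\phi(P_zV)+(1+2\eta)\big(g(z)+\tfrac\eta2\Var_zV\big)\le(1+2\eta)g(z)+P_z\phi(V).
\]
The next action is greedy, so $P_z\phi(V)$ is the conditional mean of $\phi(Q(z_{h+1}))$. Sum over $h<\tau$, take expectations, and use $v\le\phi(v)\le(1+2\eta)v$.

(b) Let $\psi(v)=v-\eta v^2$. Its slopes on $[0,1]$ lie in $[1-2\eta,1]$, and $P_z\psi(V)=\psi(P_zV)-\eta\Var_zV$. Therefore
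\[
\psi(Q(z))\ge\psi(P_zV)+(1-2\eta)g(z)-b(z)-\tfrac\eta2\Var_zV\ge(1-2\eta)g(z)-b(z)+P_z\psi(V).
\]
Since $\psi$ is increasing, $P_z\psi(V)$ is at least the conditional mean of $\psi(Q(z_{h+1}))$. Sum as before, and use $(1-2\eta)v\le\psi(v)\le v$.
\end{proof}

\begin{lemma}[The lists are long enough]\label{lem:supply}
With probability at least $1-5De^{-\ell}$, the real run does not abort.
\end{lemma}

\begin{proof}
Let $d_i(z)\ge q_i(z)$ be the probability that $\pi^i$ visits $z$ in the true MDP. Apply the first inequality of~\eqref{eq:mult} to each of the $D$ counts in the ideal run. Apply the second to the length of each of the $4D$ lists in the real run. Take $u=\ell$, and suppose all these inequalities hold.

The first batch reads no list, since no triple is active in it. Suppose batch $t$ has been deployed without an abort, and let $c$ be the count of $z$ at that time. Then $c\le2\sum_{i\le tn}d_i(z)+\ell$. For each type, the conditional probabilities of visiting $z$ in the real episodes so far sum to $12\sum_{i\le tn}d_i(z)$. So each list of $z$ has length at least
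\[
6\sum_{i\le tn}d_i(z)-\ell\ \ge\ 3c-4\ell .
\]
If $m(z)>0$, then $c\ge m(z)\ge4\ell$, and the length is at least $2m(z)$. In particular $r(z)$ has been observed.

A triple that is active during batch $t+1$ still has the level it had after batch $t$. Only the first $2m(z)$ entries of its lists are read. Thus batch $t+1$ does not abort. The same bound after the last batch covers~\eqref{eq:fallback}.
\end{proof}

\subsection{Certified estimates under data reuse}

\begin{lemma}[The test lists remain valid]\label{lem:cert}
Let $u_0=2\ell^2$. With probability at least $1-De^{-\ell}$, the following holds for every rehearsal $i$ and every $z=(h,x,a)$ active in it. With $f=V^i_{h+1}$, $m=m_i(z)$ and $\sigma^2=\Var_zf$,
\begin{equation}\label{eq:hold}
|\check P_zf-P_zf|\le\sqrt{\frac{2u_0\sigma^2}m}+\frac{u_0}m,\qquad
\check v_zf\le2\sigma^2+\frac{u_0}m,\qquad
\sigma^2\le2\check v_zf+\frac{2u_0}m ,
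\end{equation}
and consequently
\begin{equation}\label{eq:cert}
|\hat P_zV^i-P_zV^i|\le\tfrac\eta2\Var_zV^i+5\beta_i(z).
\end{equation}
\end{lemma}

\begin{proof}
Fix $z$ and a record $\rho$ of doubling times for $w(z)$. Define a modified ideal run that skips the test at $z$ and doubles $w(z)$ as $\rho$ prescribes. All other triples behave as usual. The modified run never reads the test tape of $z$. So its pair $(m,f)$ in rehearsal $i$ is independent of that tape.

Condition on all other tapes. The quantity $\check v_zf$ is an average of $m$ i.i.d.\ variables in $[0,1]$ with mean $\sigma^2$. By~\eqref{eq:bern} and~\eqref{eq:mult}, the inequalities~\eqref{eq:hold} fail for this pair with probability at most $4e^{-u_0}$. By~\eqref{eq:records}, a union bound over $z$, $\rho$ and $i$ gives a total failure probability of at most
\[
D\cdot2^{\ell^2}\cdot2^\ell\cdot4e^{-2\ell^2}\le De^{-\ell}.
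\]
For each $z$, the ideal run coincides with the modified run whose $\rho$ is the realized record. This proves~\eqref{eq:hold}.

The weight $w=w_i(z)\ge u_0$ satisfies~\eqref{eq:test}. Together with the first two inequalities of~\eqref{eq:hold}, this gives
\[
|\hat P_zf-P_zf|\le2\sqrt{\frac{2w\sigma^2}m}+\frac{3w}m\le\frac\eta2\sigma^2+\frac{4w}{\eta m}+\frac{3w}m ,
\]
where the last step is the AM--GM inequality. Since $\eta\le1/4$, \eqref{eq:cert} follows.
\end{proof}

\begin{lemma}[The total weight is small]\label{lem:weights}
Outside an event of probability at most $e^{-\ell}$, the event of Lemma~\ref{lem:cert} implies $\sum_zw_N(z)\le192D\ell^2$.
\end{lemma}

\begin{proof}
A \emph{profile} gives, for every triple, the record of its level rises and the record of its weight doublings. By~\eqref{eq:records} there are at most $2^{2\ell^2D}$ profiles. A profile determines all levels, weights and frozen sets in all rehearsals.

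Fix a profile, and define $V^i$ from it by~\eqref{eq:plan}, without running any tests or rehearsals. Then $V^i_{h+1}$ depends only on the planning tapes of steps later than $h$. For each $z$, let $Z_z$ be the smallest $u\ge0$ such that
\[
|\hat P_zV^i-P_zV^i|\le\sqrt{2u\Var_zV^i/m_i(z)}+u/m_i(z)
\]
for all $i$ in which $z$ is active.

Condition on the planning tapes of steps later than $h$. The variables $Z_z$ of step $h$ are then independent. By~\eqref{eq:bern} and a union bound over $i$, each exceeds $u$ with probability at most $2Ne^{-u}$. So the conditional mean of $e^{Z_z/2}$ is at most
\[
\int_0^\infty\min\{1,2N/y^2\}\,dy=2\sqrt{2N}\le2^\ell .
\]
The variables $Z_z$ of later steps are determined by the conditioning. Integrating out the steps $1,2,\dots,H$ in this order gives $\E\exp(\frac12\sum_zZ_z)\le2^{\ell D}$. By Markov's inequality, the probability that some profile has $\sum_zZ_z>4\ell^2D$ is at most
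\[
2^{(2\ell^2+\ell)D}e^{-2\ell^2D}\le e^{-\ell},
\]
using $\ell\ge4$.

Now take the realized profile, whose functions $V^i$ are those of the ideal run. Fix $z$ and let $u=\max\{Z_z,u_0\}$. At each test of $z$, the definition of $Z_z$ and~\eqref{eq:hold} give
\[
|\hat P_zf-\check P_zf|\le2\sqrt{\frac{2u\sigma^2}m}+\frac{2u}m\le4\sqrt{\frac{u\,\check v_zf}m}+\frac{6u}m .
\]
The test therefore passes whenever $w(z)\ge16u$. Hence $w_N(z)\le32u\le32(Z_z+2\ell^2)$. Summing over $z$ proves the lemma.
\end{proof}

\subsection{Optimism on average}\label{app:opt}

\begin{lemma}[Planned values are nearly attained]\label{lem:upper}
Outside an event of probability at most $De^{-\ell}$, the conclusions of Lemmas~\ref{lem:cert} and~\ref{lem:weights} imply
\[
\frac1N\sum_{i=1}^NV^i_1(x_1)\le\frac\theta N\sum_{i=1}^NV^{\pi^i}+3\eta .
\]
\end{lemma}

\begin{proof}
Consider a true trajectory of $\pi^i$. Let $\tau$ be the first step at which its triple is not active, or $H+1$ if there is none. By~\eqref{eq:plan} and~\eqref{eq:cert}, Lemma~\ref{lem:tele}(a) applies with $g=\theta r+11\beta_i$:
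\[
V^i_1(x_1)\le(1+2\eta)\,\E^{\pi^i}\Big[\sum_{h<\tau}\big(\theta r+11\beta_i\big)(z_h)+Q^i(z_\tau)\Big].
\]
If $z_\tau$ is frozen, then $Q^i(z_\tau)=\theta F(z_\tau)\le\theta Q^{\pi_F}(z_\tau)$. This is $\theta$ times the expected reward of $\pi^i$ from step $\tau$ on. If $z_\tau$ is new, then $Q^i(z_\tau)=1\le11\beta_i(z_\tau)$, and the remaining rewards are nonnegative. The triples charged $11\beta_i$ are exactly those whose counts a rehearsal would increment. Thus
\begin{equation}\label{eq:upper}
V^i_1(x_1)\le(1+2\eta)\Big(\theta V^{\pi^i}+11\sum_zq_i(z)\beta_i(z)\Big).
\end{equation}

Fix $z$. Let $\xi_i=m_0/\max\{m_i(z),m_0\}$ if rehearsal $i$ increments $c(z)$, and $\xi_i=0$ otherwise. There are at most $m_0$ increments at level zero, and at most $m$ at each level $m>0$. So $\sum_i\xi_i\le m_0(L-3)$. By~\eqref{eq:mult}, with probability at least $1-e^{-\ell}$,
\[
\sum_{i=1}^N\frac{q_i(z)}{\max\{m_i(z),m_0\}}\le2(L-3)+\frac{2\ell}{m_0}\le2L .
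\]
Suppose this holds for all $z$. By Lemma~\ref{lem:weights} and~\eqref{eq:eta},
\[
11\sum_i\sum_zq_i(z)\beta_i(z)\le\frac{22L}\eta\sum_zw_N(z)\le\frac{4224\,DL\ell^2}\eta\le\eta N .
\]
Average~\eqref{eq:upper} over $i$, and use $\theta V^{\pi^i}\le1/2$ and $1+2\eta\le2$.
\end{proof}

In the next two lemmas the run is held fixed. The expectation $\E^{\pi_\star}$ is over a separate trajectory of $\pi_\star$, and $U$ is defined by~\eqref{eq:U}.

\begin{lemma}[Planned values dominate the uncertainty]\label{lem:lower}
If~\eqref{eq:cert} holds for all $i$ and all active $z$, then
\[
\frac1N\sum_{i=1}^NV^i_1(x_1)\ge\theta V^\star-\theta\Delta-\eta+\frac18\,\E^{\pi_\star}U .
\]
\end{lemma}

\begin{proof}
Fix $i$. Let $\tau$ be the first step at which $z_h$ is frozen or $Q^i(z_h)=1$, or $H+1$ if there is none. Before $\tau$, every triple is active and the minimum in~\eqref{eq:plan} is attained by its second argument. By~\eqref{eq:cert}, Lemma~\ref{lem:tele}(b) applies with $g=\theta r+\beta_i$ and $b=0$. We also have $V_1^i(x_1)\ge Q^i(z_1)$ and $\E^{\pi_\star}[\sum_{h<\tau}r(z_h)+Q^\star(z_\tau)]=V^\star$. Hence
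\[
V^i_1(x_1)\ge(1-2\eta)\big(\theta V^\star+\E^{\pi_\star}G_i\big),\qquad
G_i=\sum_{h<\tau}\beta_i(z_h)+(Q^i-\theta Q^\star)(z_\tau).
\]
There are three cases.
\begin{itemize}
\item If $\tau\le H$ and $z_\tau$ is frozen, then $G_i\ge-\theta(Q^\star-F)(z_\tau)$.
\item If $\tau\le H$ and $z_\tau$ is not frozen, then $G_i\ge1-\theta H\ge1/2\ge U/2$.
\item If $\tau=H+1$, all triples of the trajectory are active. They satisfy $\beta_i\ge\gamma$, because $w_i\ge\ell$ and $m_i\le\bar m$. So $G_i\ge U$.
\end{itemize}
Let $I_i$ indicate that no triple of the trajectory is frozen in rehearsal $i$. Since $F\le Q^{\pi_F}\le Q^\star$, in every case
\[
G_i\ge\tfrac12UI_i-\theta(Q^\star-F)(z_\tau).
\]
Definition~\ref{def:acc} then gives $\E^{\pi_\star}G_i\ge\frac12\E^{\pi_\star}[UI_i]-\theta\Delta$.

A triple is frozen only in a batch in which its level rises, so in at most $L$ batches. All batches contain equally many rehearsals. By Lemma~\ref{lem:count}, every trajectory has $\frac1N\sum_iI_i\ge\frac12$. As $U$ does not depend on $i$,
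\[
\frac1N\sum_iV^i_1(x_1)\ge(1-2\eta)\big(\theta V^\star-\theta\Delta+\tfrac14\E^{\pi_\star}U\big).
\]
The lemma follows from $\theta V^\star\le1/2$ and $1/2\le1-2\eta\le1$.
\end{proof}

\begin{lemma}[The next fallback]\label{lem:final}
With probability at least $1-2De^{-\ell}$, the output $F'$ is $H(4\eta+5\E^{\pi_\star}U)$-accurate.
\end{lemma}

\begin{proof}
By induction, $0\le\wt V_h\le(H-h+1)/H$. The levels $\bar m$ are independent of the final tapes. Given $\bar m$, the function $\wt V_{h+1}$ depends only on the final tapes of steps later than $h$. Apply~\eqref{eq:bern} with $u=\ell$, followed by the AM--GM inequality. With probability at least $1-2De^{-\ell}$, every $z$ with $\bar m(z)>0$ satisfies
\[
|\wt P_z\wt V-P_z\wt V|\le\tfrac\eta2\Var_z\wt V+2\gamma(z).
\]

On this event, $\wt Q(z)\le r(z)/H+P_z\wt V+\frac\eta2\Var_z\wt V$ for all $z$, including those with $\wt Q(z)=0$. Lemma~\ref{lem:tele}(a) with $\tau=H+1$ gives $F'\le Q^{\pi_{F'}}$.

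For the other direction, start at any triple $z_s$ and then follow $\pi_\star$. Let $U_s=\min\{1,\sum_{h=s}^H\gamma(z_h)\}$. Let $\nu$ be the first $h\ge s$ with $\gamma(z_s)+\dots+\gamma(z_h)>1$, or $H+1$ if there is none. Then
\[
\sum_{h=s}^{\nu-1}\gamma(z_h)\le U_s,\qquad \sum_{h=\nu}^Hr(z_h)/H\le\mathbf 1\{\nu\le H\}\le U_s .
\]
Before $\nu$ all levels are positive, so Lemma~\ref{lem:tele}(b) applies with $g=r/H$ and $b=4\gamma$. It yields
\[
\wt Q(z_s)\ge(1-2\eta)\big(Q^\star(z_s)/H-\E[U_s\mid z_s]\big)-4\E[U_s\mid z_s]\ge Q^\star(z_s)/H-2\eta-5\E[U_s\mid z_s].
\]
Since $F'/H\ge\wt Q-2\eta$, we get $(Q^\star-F')(z_s)\le H(4\eta+5\E[U_s\mid z_s])$. For a stopping time $\tau$, multiply by $\mathbf 1\{\tau=s\}$, sum over $s\le H$ and take expectations under $\pi_\star$. The Markov property and $U_s\le U$ finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phase}]
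The failure probabilities in Lemmas~\ref{lem:supply}, \ref{lem:cert}, \ref{lem:weights}, \ref{lem:upper} and~\ref{lem:final} sum to at most $10De^{-\ell}$. Outside these events the real run equals the ideal run. Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
\[
\frac\theta N\sum_{i=1}^N\big(V^\star-V^{\pi^i}\big)+\frac18\,\E^{\pi_\star}U\le\theta\Delta+4\eta .
\]
Both terms on the left are nonnegative. This proves the first claim and shows that $\E^{\pi_\star}U\le8\theta\Delta+32\eta$. Lemma~\ref{lem:final} gives the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:end}

If $\kappa\le1$, there is one batch and the regret is at most $HK\le H\sqrt{N_0K}$, which is the claimed bound. Assume $\kappa>1$.

\paragraph{Part I: Batches and switching cost}
The inputs~\eqref{eq:schedule} are admissible. Indeed, $N_j\le2K<2^L$ and $\theta_1\le1/(4H)$. Since $\eta_j$ is nonincreasing, $\theta_j\le1/(204H)$ for $j\ge2$.

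Phase $j$ has $48N_j$ real episodes, in $2HL$ batches of predetermined size. As $\kappa\le2^L$ and $2^J\ge L$, we have $\kappa^{2^{-J}}\le2$, and so $N_J\ge K/2$. Hence there are at most $J$ phases and $2HLJ$ batches.

Within a batch, if no level rises in rehearsal $i$, then the next planning step repeats the previous one and $\pi^{i+1}=\pi^i$. A phase therefore causes at most $DL+2HL\le3DL$ switches. There are at most $2KJ$ rehearsals, and each takes polynomial time.

\paragraph{Part II: Regret}
Apply Proposition~\ref{prop:phase} to each phase, conditionally on the earlier ones. We may imagine that the last phase is run to its end, since this only adds regret. The total failure probability is at most $10JDe^{-\ell}\le10Le^{-L}p\le p$.

The fallback $F_1$ is $\Delta_1$-accurate. Suppose $F_j$ is $\Delta_j$-accurate. Since $\theta_j\Delta_j=\eta_j$, the proposition shows that $F_{j+1}$ is $\Delta_{j+1}$-accurate. It also shows that the policies of phase $j$ have average suboptimality at most $5\Delta_j$. From~\eqref{eq:schedule}, for all $j\ge1$,
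\[
N_j\le2N_0\kappa^{1-2^{-j}},\qquad \Delta_j\le51H\kappa^{-1/2+2^{-j}} .
\]
The regret of phase $j$ is thus at most
\[
48N_j\cdot5\Delta_j=O\big(HN_0\sqrt\kappa\big)=O\big(\sqrt{H^3SAK\cdot L\ell^2}\big).
\]
Summing over at most $J$ phases gives the bound.

Finally, suppose each episode plays the uniform mixture of its batch's policies. The sum of the values in a batch is unchanged, and so is the sum of the visit probabilities used in Lemma~\ref{lem:supply}. No other part of the proof refers to real episodes. \qed

\section{Proof of Corollary~\ref{cor:pac}}\label{app:pac}

Let $\ell=L+\lceil\log(D/p)\rceil$ and $N=N_0\lceil(41H/\eps)^2\rceil$, where $L\ge4$ is the smallest integer for which $N<2^L$. Then $L$ and $\ell$ are $O(\iota)$. Run one phase with $F\equiv0$ and $\theta=0$. It uses $2HL=O(H\iota)$ batches and $48N=O(H^3SA\iota^3/\eps^2)$ episodes. By Proposition~\ref{prop:phase}, with probability at least $1-10De^{-\ell}\ge1-p$, the output $F'$ has accuracy $164H\eta=41H\sqrt{N_0/N}\le\eps$. So $\pi_{F'}$ is $\eps$-optimal.

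When $\theta=0$, rewards appear only in~\eqref{eq:fallback}. The behavior of $\pi^i$ after a frozen triple was used only to bound $Q^i(z_\tau)$ in Lemma~\ref{lem:upper}, and that value is now zero. We may therefore let $\pi^i$ be greedy for $Q^i$ throughout, which makes it Markov. \qed

\section{Proof of Theorem~\ref{thm:conc}}\label{app:conc}

A batch of $k$ episodes takes $\lceil k/M\rceil$ rounds. So $K$ episodes in $B$ batches take at most $B+K/M$ rounds, and Corollary~\ref{cor:pac} gives (a).

For (b), run the algorithm of Theorem~\ref{thm:main} with parameter $K$ until the rounds are used up. In the last round of each batch, let the spare machines play any policy and discard their data. At most $MB$ episodes are discarded, and each costs at most $H$. The others form an initial part of the run of Theorem~\ref{thm:main}. The regret is thus $\wt O(\sqrt{H^3SAK})+HMB$, with $B=\wt O(H)$. \qed

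\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Construction}
Let $d=\lfloor H/2\rfloor\ge H/3$, and draw actions $a_1^\star,\dots,a_d^\star$ independently and uniformly. Episodes start in a good state. At step $h\le d$, the action $a_h^\star$ keeps the agent there, and every other action leads to an absorbing bad state. After step $d$ the good state is absorbing and pays 1 per step. All other rewards are zero, and the remaining states are unreachable. Thus $V^\star=H-d\ge H/2$.

\paragraph{Progress per batch}
Fix all the randomness of the learner and of its policies. Each episode then attempts a fixed sequence of $d$ actions, and shows only where its first mistake occurs. Let $X_t$ be the length of the longest correct prefix attempted in batch $t$. Put $Y_0=0$ and $Y_t=\min\{d,\max\{Y_{t-1},X_t+1\}\}$.

The event $\{Y_t=y\}$, and the observations on that event, are determined by $a^\star_1,\dots,a^\star_y$. So given $Y_t$ and the first $Y_t$ secret actions, the remaining ones are independent and uniform. An episode of batch $t+1$ is therefore correct on the first $Y_t+j$ steps with conditional probability at most $A^{-j}$. By a union bound,
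\[
\E[Y_{t+1}-Y_t]\le1+\sum_{j\ge1}\min\{1,MA^{-j}\}\le\log_AM+3 .
\]

Let $t=\lfloor t_0\rfloor$. Then $\E Y_t\le H/12\le d/4$, so $Y_t=d$ has probability at most $1/4$. If $Y_t<d$, the policy $\hat\pi$ plays all $d$ secret actions with conditional probability at most $1/2$. Hence $\E V^{\hat\pi}\le\frac58V^\star$, and $\E[V^\star-V^{\hat\pi}]\ge\frac38\cdot\frac H2$. \qed

\end{document}
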